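# Dual Quaternion SE(3) Synchronization Loses the Translations Before the Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual quaternion methods for SE(3) synchronization estimate rotations and translations in a single algebraic step. Their least-squares objective, however, is constant in the translations once the rotations are optimal. The translations selected by the dual quaternion generalized power method (DQGPM) are instead a derivative of the rotation estimate with respect to the data. We compute their exact asymptotic error under Gaussian noise at a constant signal-to-noise ratio $\lambda$. The error is finite for every $\lambda>\lambda_c\approx1.216$ and diverges like $(\lambda-\lambda_c)^{-1}$, even when the dual part of the data is noiseless. At $\lambda_c$ the rotations still have overlap $0.54$ with the truth. We also compute the exact error of the spectral initializer, which is finite for all $\lambda>1$. Solving the least-squares problem can therefore make the translations worse by an arbitrarily large factor.

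## 1. Introduction

Merging range scans and closing loops in a map both require absolute poses to be inferred from noisy relative ones. This is synchronization over $\mathrm{SE}(3)$. Matrix formulations lead to semidefinite relaxations (Rosen et al., 2019) and spectral estimators (Doherty et al., 2022; Zhao, Liu & Yue, 2026). Hadi et al. (2024) proposed to round the dominant eigenvector of a Hermitian dual quaternion matrix $\mathbf C$ instead. Zhao, Zhu & So (2026) refine that estimate by the iteration $x\mapsto\Pi(\mathbf Cx)$, called DQGPM, which targets the least-squares problem

$$\max_{x\in\mathrm{UDQ}^n}x^*\mathbf Cx.\tag{P}$$

The objective is a dual number, and dual numbers are compared lexicographically.

This paper asks what determines the translations in this formulation, and whether they withstand as much noise as the rotations do.

Existing theory does not reach the regime where the two differ. The translation bound of Zhao, Zhu & So (2026) assumes three conditions on the iterates, in addition to small noise. For compact groups, the least-squares estimator and the power method are well understood when $\lambda\gtrsim\sqrt{\log n}$ (Zhong & Boumal, 2018; Ling, 2022; see Zhang & Cui, 2026, for random starts). Sharp risk constants are known when $\lambda\to\infty$ (Gao & Zhang, 2021). At constant $\lambda$ there are exact results for eigenvectors (Romanov & Gavish, 2018) and Bayes estimators (Yang et al., 2024), while least squares has been studied by the cavity method (Javanmard et al., 2016). We know of no exact result for $\mathrm{SE}(3)$ at constant $\lambda$.

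The mechanism behind our answer comes from physics. The translation error is governed by the inverse squared Hessian of the rotation problem, that is, by a spin-glass susceptibility. For vector spins in a random field, this quantity is predicted to diverge at the de Almeida–Thouless point (Sharma et al., 2016; Franz et al., 2022), in a line of work going back to Bray & Moore (1981). For Ising spins, replica symmetry up to the de Almeida–Thouless line was proved by Lopatto (2026).

A proof faces two obstacles. First, the Hessian is evaluated at a data-dependent point, and no uniform spectral gap is available. Second, one small eigenvalue could dominate the error, so estimates that lose a factor $e^{o(n)}$ are insufficient. We count local maximizers by the Kac–Rice formula, as Fan et al. (2021) did for the TAP free energy, and lose only a constant factor. This lets us transfer statements from a planted model, a strategy due to Huang (2024). The planted Hessian is controlled by the characteristic flow method (von Soosten & Warzel, 2019). The contributions are the following.

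- Problem (P) leaves the translations undetermined, and DQGPM selects them by differentiating the rotation estimate (Proposition 3.1).
- The rounded spectral estimator has an explicit, finite translation error for all $\lambda>1$ (Theorem 2.2).
- The least-squares estimator has an explicit translation error for all $\lambda>\lambda_c$ (Theorem 3.2), and this error becomes infinite at $\lambda_c$ (Theorem 3.3).
- For $\lambda\ge2$, two-stage DQGPM with a diagonal shift converges and attains the same error, with no assumption on its iterates (Corollary 3.5).

### 1.1. Notation

The quaternions, unit quaternions and imaginary quaternions are $\mathbb H$, $\mathbb S$ and $\mathbb V$. The dual unit is $\epsilon$, and $\mathrm{UDQ}$ is the set of unit dual quaternions. We write $\mathrm{sc}$ and $\mathrm{Im}$ for scalar and imaginary parts, $*$ for the conjugate transpose, and $\langle a,b\rangle=\mathrm{sc}(a^*b)$. A bar is an average over nodes, and $V=\{v\in\mathbb V^n:\bar v=0\}$. Real vectors also act as diagonal matrices. For an operator $G$ on $\mathbb V^n\cong\mathbb R^{3n}$, put $\langle G\rangle=\operatorname{tr}(G)/(4n)$. Its compression to $V$ is $G|_V$, and operators on $V$ are extended by zero. The projection $\Pi$ acts entrywise, for $y\neq0$, by

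$$y+\epsilon y'\longmapsto\frac y{|y|}\bigl(1+\epsilon\,\mathrm{Im}(y^{-1}y')\bigr).\tag{1}$$

The quaternion $g$ is Gaussian with density $\varphi(g)=(2/\pi)^2e^{-2|g|^2}$, so $\mathbb E|g|^2=1$. Random limits are in probability as $n\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,C>0$ do not depend on $n$.

## 2. Spectral Estimation Error

We take Gaussian noise in the additive measurement model:

$$\mathbf C=\hat x\hat x^*+\frac n\lambda\,(W+\epsilon\,\tau W').$$

Here $\lambda>1$ and $\tau\ge0$ are fixed. The matrices $W,W'$ are independent and Hermitian, with independent entries distributed as $g/\sqrt n$ above the diagonal and as $N(0,1/(2n))$ on it.

Each unit dual quaternion factors uniquely as $q(1+\epsilon v)$ with $q\in\mathbb S$ and $v\in\mathbb V$. The position of the frame in world coordinates is $-2v$, and we call $v$ its translation. Write $\hat x_i=\hat q_i(1+\epsilon s_i)$ and choose the origin so that $\bar s=0$. We assume that $\max_i|s_i|=O(1)$ and $\|s\|^2/n\to S^2>0$.

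A global right multiplication replaces $(q_i,v_i)$ by $(q_iz,\,z^*v_iz+u)$, where $z\in\mathbb S$ and $u\in\mathbb V$. We align an estimate $x$ so that $\hat q^*q\ge0$ and $\bar v=0$, and define

$$\mathrm{ov}(x)=\frac{\hat q^*q}n,\qquad\mathrm{cov}(x)=\frac{\langle v,s\rangle}n,\qquad\mathrm{err}(x)=\frac{\|v-s\|^2}n.$$

Conjugation by $\operatorname{diag}(\hat q)$ preserves the noise law, so we may take $\hat q=\mathbf 1$. Then $\frac\lambda n\mathbf C=Y+\epsilon Y'$, where

$$Y=\tfrac\lambda n\mathbf 1\mathbf 1^*+W,\qquad Y'=\tfrac\lambda n(s\mathbf 1^*+\mathbf 1s^*)+\tau W'.$$

All limits are expressed through a single node. For $\mu>0$, write $\mu+g=r\xi$ with $r>0$ and $\xi\in\mathbb S$, and let $\gamma_\mu$ be the law of $(\xi,r)$. Put $\xi_0=\mathrm{sc}\,\xi$ and

$$m(\mu)=\mathbb E\xi_0,\qquad\kappa(\mu)=\tfrac34\mathbb Er^{-2}.$$

**Lemma 2.1 (One-Node Averages).** *We have*

$$\frac{m(\mu)}\mu=\sqrt{\frac2\pi}\int_0^1\frac{(1-y)^{3/2}}{\sqrt y}e^{-2\mu^2y}\,dy,\qquad\kappa(\mu)=\frac{3(1-e^{-2\mu^2})}{4\mu^2}.$$

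*Both functions have negative derivative on $(0,\infty)$. For $u\in\mathbb V$, the vector $\tilde u=\frac\mu r\mathrm{Im}(\xi^*u)$ satisfies $\mathbb E|\tilde u|^2=\alpha|u|^2$ and $\mathbb E\langle\tilde u,u\rangle=\beta|u|^2$, where*

$$\alpha=1-\tfrac13\kappa-\tfrac12e^{-2\mu^2},\qquad\beta=1-\tfrac23\kappa>0.$$

Let $x^{\rm sp}$ be the projection of a dominant eigenvector of $\mathbf C$.

**Theorem 2.2 (Exact Spectral Error).** *Let $\lambda>1$, $\mu=\sqrt{\lambda^2-1}$ and $\kappa=\kappa(\mu)$. Then $\mathrm{ov}(x^{\rm sp})\to m(\mu)$, $\mathrm{cov}(x^{\rm sp})\to(1-\frac23\kappa)S^2$, and*

$$\mathrm{err}(x^{\rm sp})\to\frac{\lambda^2\kappa}{\lambda^2-1}\,\tau^2+\Bigl(2\kappa-\tfrac12e^{-2\mu^2}\Bigr)S^2.\tag{2}$$

## 3. Least-Squares Estimation Performance

Up to scale, the standard part of (P) maximizes $f(q)=q^*Yq$ over $\mathbb S^n$. A point $q$ is critical when $(Yq)_i=\Lambda_iq_i$ with real $\Lambda_i$. At such a point put $Q=\operatorname{diag}(q)$ and

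$$Hv=\Lambda v-\mathrm{Im}(Q^*YQv),\qquad b=\mathrm{Im}(Q^*Y'q)\in V.$$

Then $f((q_ie^{tv_i})_i)=f(q)-t^2\langle v,Hv\rangle+O(t^3)$. The operator $H$ is symmetric and annihilates constant vectors. Almost surely it is invertible on $V$ at every critical point (Fact A.2).

Following Boumal (2016), we allow a diagonal shift $\sigma\ge0$, which does not affect (P). One step of DQGPM is

$$x\longmapsto\Pi\bigl((\mathbf C+\tfrac{\sigma n}\lambda I)x\bigr).$$

**Proposition 3.1 (Translations Are a Derivative).** *Let $q$ be critical and $x_i=q_i(1+\epsilon v_i)$.*

1. *The value $x^*\mathbf Cx$ does not depend on $v$.*
2. *If all $\Lambda_i+\sigma>0$, a DQGPM step fixes $q$ and sends $v$ to $v-(\Lambda+\sigma)^{-1}(Hv-b)$.*
3. *If $H|_V$ is invertible and $Y$ is replaced by $Y+tY'$, the critical point moves to $q_i(1+t(H^{-1}b)_i)+O(t^2)$, up to a global rotation.*

We call the pose vector with $v=H^{-1}b$ the *lift* of $q$. The *least-squares estimator* $x^{\rm ls}$ is the lift of a global maximizer of $f$, chosen as a function of $Y$. Among the solutions of (P) with these rotations, it is the only one that DQGPM fixes, up to alignment.

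Define $\mu_c$ by $\kappa(\mu_c)=1$, and put

$$\lambda_c=\mu_c/m(\mu_c).$$

Numerically, $\mu_c\approx0.661$ and $\lambda_c\approx1.216$. For $\lambda\ge\lambda_c$, let $\mu_\star\ge\mu_c$ be the unique positive solution of $\mu=\lambda m(\mu)$.

**Theorem 3.2 (Exact Least-Squares Error).** *Let $\lambda>\lambda_c$ and $\kappa=\kappa(\mu_\star)<1$. Uniformly over all local maximizers of $f$ with overlap at least $\mu_c/\lambda$, the lift $x$ satisfies $\mathrm{ov}(x)\to\mu_\star/\lambda$, $\mathrm{cov}(x)\to(1-\frac23\kappa)S^2$, and*

$$\mathrm{err}(x)\to\frac{\kappa\,\tau^2+\bigl(2\kappa-\frac43\kappa^2-\frac12e^{-2\mu_\star^2}\bigr)S^2}{1-\kappa}.\tag{3}$$

*W.h.p. $x^{\rm ls}$ is one of these lifts.*

The value $\lambda_c$ is a true singularity of the estimator.

**Theorem 3.3 (Divergence at the Threshold).** *Let $\tau>0$ and $\lambda=\lambda_n\to\lambda_c$, from either side. Then $\mathrm{ov}(x^{\rm ls})\to m(\mu_c)\approx0.544$, while $\mathrm{err}(x^{\rm ls})\to\infty$.*

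*Remark 3.4 (Nature of the Divergence).* As $\lambda\downarrow\lambda_c$, the numerator of (3) stays positive, even for $\tau=0$. The denominator has order $\lambda-\lambda_c$ by Lemma 2.1. Since $\mathrm{cov}$ stays bounded, the cosine between $v$ and $s$ tends to zero, so no rescaling repairs the estimate. By Theorem 2.2, the data still carry information about the translations. We expect divergence for every fixed $\lambda<\lambda_c$ as well, but do not prove it.

**Corollary 3.5 (Limit of DQGPM).** *Let $\lambda\ge2$ and $\sigma=3$. Apply $\lceil\log^2n\rceil$ power iterations with the shifted matrix to an independent standard Gaussian vector, project, and run DQGPM. W.h.p. the iterates converge up to alignment. As $n\to\infty$, their limit has the asymptotics of Theorem 3.2.*

*Remark 3.6 (Comparison).* The condition $\|\Delta\|_{\rm op,st}\le n/350$ of Zhao, Zhu & So (2026) corresponds to $\lambda\ge700$. Their translation bound also assumes $|(\mathbf Cx^k)_{i,\rm st}|\ge n/2$ for all $i,k$. By Lemma C.6, for every fixed $\lambda\ge2$ this inequality fails at $x^{\rm ls}$ for a positive fraction of the nodes. On the other hand, Corollary 3.5 gives no iteration count, and does not assert that the limit is the exact global maximizer.

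## 4. Numerical Evaluation

Table 1 evaluates the limiting formulas; it is not a simulation. At $\lambda=1.5$, least squares improves the rotations and worsens the translations. At $\lambda=1.3$, the rotations are about equally accurate and the translation error has more than doubled.

*Table 1. Limiting rotation overlap and translation error.*

| $\lambda$ | $\mathrm{ov}(x^{\rm sp})$ | $\mathrm{ov}(x^{\rm ls})$ | $\mathrm{err}(x^{\rm sp})$ | $\mathrm{err}(x^{\rm ls})$ |
|---|---|---|---|---|
| $2$ | $0.88$ | $0.89$ | $0.33\tau^2+0.50S^2$ | $0.31\tau^2+0.52S^2$ |
| $1.5$ | $0.76$ | $0.77$ | $0.99\tau^2+1.06S^2$ | $1.12\tau^2+1.37S^2$ |
| $1.3$ | $0.64$ | $0.64$ | $1.99\tau^2+1.50S^2$ | $4.38\tau^2+3.33S^2$ |
| $\downarrow\lambda_c$ | $0.56$ | $0.54$ | $2.99\tau^2+1.74S^2$ | $\infty$ |

## A. Gaussian Preliminaries

**Fact A.1** (Anderson et al., 2010). *The law of $W$ is invariant under conjugation by quaternion unitary matrices. Its spectral distribution tends to the semicircle law on $[-2,2]$, and $\|W\|\to2$.*

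The four real components $W^0,\dots,W^3$ of $W$ are independent, with

$$\mathbb EW^a_{ij}W^a_{kl}=(\delta_{ik}\delta_{jl}\pm\delta_{il}\delta_{jk})/(4n),$$

where the sign is positive only for $a=0$. Hence $z=W\mathbf 1$ has density

$$c\,(2/\pi)^{2n}\exp(-2\|z\|^2+n\bar z^2)\quad\text{on }\mathbb R^n\oplus V.\tag{4}$$

In particular $\mathrm{Im}\,z\sim N(0,I_V/4)$. The vector $z$ is independent of the compression of $W$ to $\mathbf 1^\perp$.

Let $M$ be the symmetric operator $v\mapsto\mathrm{Im}(Wv)$ on $\mathbb V^n$. Then $M=W^0\otimes I_3+\sum_{a=1}^3W^a\otimes L_a$, where the cross-product matrices satisfy $\sum_aL_aXL_a=X^\top-\operatorname{tr}(X)I_3$. For symmetric $G$ with $3\times3$ blocks $G_{ij}$, this gives

$$\mathcal S(G):=\mathbb E[MGM]=\langle G\rangle I+\frac{\mathcal T(G)}{4n},\qquad\|\mathcal T(G)\|_F\le2\|G\|_F,\tag{5}$$

where $\mathcal T(G)_{ij}=G_{ji}+G_{ji}^\top-\operatorname{tr}(G_{ji})I_3$. As a function of standard Gaussian coordinates, $M$ is $Cn^{-1/2}$-Lipschitz in Frobenius norm.

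**Fact A.2** (Kac–Rice; Azaïs & Wschebor, 2009, Ch. 6). *Let $F$ be a smooth function on a compact Riemannian manifold that depends affinely on a finite Gaussian vector. Suppose that $\nabla F(x)$ has a density $p_x$ at every $x$. Then almost surely all critical points are nondegenerate. For any measurable weight $\omega\ge0$ depending on $x$ and the Gaussian vector,*

$$\mathbb E\sum_{\nabla F(x)=0}\omega=\int p_x(0)\,\mathbb E\bigl[|\det\nabla^2F(x)|\,\omega\bigm|\nabla F(x)=0\bigr]dx.$$

## B. Proofs in Section 2

### B.1. Proof of Lemma 2.1

Use $r^{-2a}=\Gamma(a)^{-1}\int_0^\infty t^{a-1}e^{-tr^2}dt$ and substitute $t=2y/(1-y)$. Completing the square gives

$$\mathbb E[F(\mu+g)e^{-tr^2}]=(1-y)^2e^{-2\mu^2y}\,\mathbb EF\bigl((1-y)\mu+\sqrt{1-y}\,g\bigr).$$

This yields the formula for $m$ and the identity $\kappa=\frac32\int_0^1e^{-2\mu^2y}dy$, hence both monotonicity claims. With an integration by parts, it also yields

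$$\mu\,\mathbb E\frac{\xi_0}r=2\mu^2\int_0^1(1-y)e^{-2\mu^2y}dy=1-\tfrac23\kappa,$$

$$\mu^2\,\mathbb E\frac{\xi_0^2}{r^2}=\mu^2\int_0^1\bigl(4\mu^2y(1-y)+y\bigr)e^{-2\mu^2y}dy=1-\kappa+\tfrac12e^{-2\mu^2}.$$

Finally, $\langle\mathrm{Im}(\xi^*u),u\rangle=\xi_0|u|^2$. Given $(\xi_0,r)$, the mean of $|\mathrm{Im}(\xi^*u)|^2=|u|^2-\langle\xi,u\rangle^2$ is $(2+\xi_0^2)|u|^2/3$. The values of $\alpha$ and $\beta$ follow. ∎

### B.2. Proof of Theorem 2.2

Let $(\theta,h)$ be the top eigenpair of $Y$, with $\|h\|^2=n\lambda^2$ and $\bar h\ge0$. We begin with the usual secular equation argument (Benaych-Georges & Nadakuditi, 2011). By Fact A.1,

$$\tfrac1n\mathbf 1^*(z-W)^{-1}\mathbf 1\to\tfrac12\bigl(z-\sqrt{z^2-4}\bigr)$$

locally uniformly off $[-2,2]$. At $z=\lambda+1/\lambda$, the limit equals $1/\lambda$ and has derivative $-1/\mu^2$. Hence $\theta\to\lambda+1/\lambda$. Since $h\propto(\theta-W)^{-1}\mathbf 1$, we get $\bar h\to\mu$. By interlacing, the pseudoinverse $R=(\theta-Y)^+$ is bounded w.h.p., and the normalized traces of $R$ and $R^2$ tend to $1/\lambda$ and $1/\mu^2$.

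The dominant dual eigenvector is $h+\epsilon h'$, where

$$h'=RY'h=R\bigl(\lambda s\bar h+\tfrac\lambda n\mathbf 1s^*h+\tau W'h\bigr).$$

Adding a right multiple of $h$ to $h'$ would only shift all translations equally.

The law of $Y$ is invariant under unitaries fixing $\mathbf 1$. When computing inner products, we may therefore treat $s$ as an independent uniform vector of its length in $\mathbf 1^\perp$. Given $Y$, the vector $RW'h$ has the law of $\lambda R(g_i)_i$, with $g_i$ independent copies of $g$. Consequently $\mathbf 1^*h'$ and $s^*h$ are $o(n)$, while $h^*h'=0$, and

$$s^*h'/n\to\mu S^2,\qquad\|h'\|^2/n\to\lambda^2S^2+\lambda^2\tau^2/\mu^2.$$

Apply Gram–Schmidt to $(\mathbf 1,s,h,h')$, obtaining two new vectors $u,u'$ of norm $\sqrt n$:

$$h=\mathbf 1a_1+sa_2+ua_3,\qquad h'=\mathbf 1a_4+sa_5+ua_6+u'a_7.$$

The limits above give $(a_1,\dots,a_7)\to(\mu,0,1,0,\mu,0,\varsigma)$, where $\varsigma^2=S^2+\lambda^2\tau^2/\mu^2$.

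By invariance under unitaries fixing $\mathbf 1$ and $s$, the pair $(u,u')$ is a uniform orthogonal pair in $\{\mathbf 1,s\}^\perp$, independent of the $a_j$. Realize it by Gram–Schmidt from independent Gaussian vectors $(g_i)$ and $(g_i')$. Then, uniformly in $i$,

$$h_i=\mu+g_i+o(1),\qquad h_i'=\mu s_i+\varsigma g_i'+o(1).\tag{6}$$

Given coefficients near their limits, $h_i$ has a bounded density on $\mathbb R^4$ and $h_i'$ has bounded moments. By Hölder's inequality, $v_i=\mathrm{Im}(h_i^{-1}h_i')$ has a bounded third moment. We may therefore drop the errors in (6) when averaging. The law of large numbers and Lemma 2.1 give

$$\bar q\to m(\mu),\qquad\bar v\to0,\qquad\langle v,s\rangle/n\to\beta S^2,\qquad\|v\|^2/n\to\alpha S^2+\kappa\varsigma^2.$$

The first two limits show that the alignment tends to the identity. Expanding $\|v-s\|^2$ gives (2). ∎

## C. Proof of Theorem 3.2

We state eight lemmas, deduce the theorem, and then prove the lemmas in order.

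Let $\det_+$ equal the determinant on positive semidefinite operators and zero elsewhere. For $q\in\mathbb S^n$, $\Lambda\in\mathbb R^n$ and $\mu\in\mathbb H$, define

$$\mathcal D(\Lambda)=\Bigl(\mathbb E\bigl[\det\nolimits_+((\Lambda-M)|_V)^2\bigr]\Bigr)^{1/2},\qquad p(q,\Lambda;\mu)=e^{n(\bar\Lambda-\langle\mu,\bar q\rangle)^2}\prod_i\varphi(\Lambda_iq_i-\mu).$$

If $\Lambda_i=r_i+\chi$ for a scalar $\chi$, expanding the squares shows that

$$p(q,\Lambda;\mu)\,e^{2n\chi^2}=e^{na^2}\prod_i\varphi(r_iq_i-\mu),\qquad a=\bar r-\langle\mu,\bar q\rangle-\chi.\tag{7}$$

Define $J:\mathbb V^n\to\mathbb H$ by $Jv=n^{-1/2}\sum_iq_iv_i$. Let $\mathbb P_{q,\Lambda}$ be the law of

$$H=(\Lambda-\lambda J^\top J-M)|_V,\qquad b=b^0+b^1,\qquad b^0_i=\lambda\,\mathrm{Im}\bigl(q_i^*(s_i\bar q+s^*q/n)\bigr),\tag{8}$$

where $b^1\sim N(0,\tau^2I_V/4)$ is independent of $M$. A *property* $\mathcal B$ is a measurable condition on $(q,\Lambda,H,b)$ that is invariant under global rotations.

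**Lemma C.1 (Counting Bound).** *Let $N(\mathcal B)$ count the local maximizers with property $\mathcal B$, up to global rotation. Then*

$$\mathbb E\bigl[N(\mathcal B)1_{\|W\|\le3}\bigr]\le C\sqrt n\int_\Omega p(q,\Lambda;\mu)\,\mathcal D(\Lambda)\,\mathbb P_{q,\Lambda}(\mathcal B)^{1/2}\,d\mu\,dq\,d\Lambda,$$

*where $\Omega=\{\mu\ge0,\ |\lambda\bar q-\mu|\le n^{-1/2},\ \overline{\Lambda^2}\le(\lambda+3)^2,\ \min_i\Lambda_i\ge-3\}$.*

**Lemma C.2 (Resolvent Flow).** *Fix $\delta,L>0$. Let $H_0\succ0$ on $V$, and suppose that $G_0=H_0^{-1}$ and $\chi\in\mathbb R$ satisfy*

$$\kappa_0:=\langle G_0^2\rangle\le1-\delta,\qquad\langle G_0^3\rangle\le L,\qquad|\langle G_0\rangle-\chi|\le Ln^{-2/3}.$$

*Let $H_1=H_0+\chi-M|_V$, and let $D\succeq0$ be deterministic. Uniformly in these data, w.h.p. $H_1\succ0$ and its inverse $G_1$ satisfies $\|G_1\|\le n^{0.4}$ and*

$$\operatorname{tr}(DG_1)=(1+o(1))\operatorname{tr}(DG_0),\qquad\operatorname{tr}(DG_1^2)=\frac{1+o(1)}{1-\kappa_0}\operatorname{tr}(DG_0^2).$$

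*Moreover, $\log\det H_1\le\log\det H_0+2n\chi^2+C$ with probability at least $3/4$ for large $n$.*

For $\rho\in(0,\infty)^n$, put $\chi[\rho]=\frac34\overline{\rho^{-1}}$ and $\kappa[\rho]=\frac34\overline{\rho^{-2}}$.

**Lemma C.3 (Determinant Bound).** *Suppose that $\kappa[\rho]\le1-\delta$, $\overline{\rho^{-3}}\le L$ and $\chi[\rho]\ge1/L$. For large $n$ and all $d\in[0,\infty)^n$,*

$$\mathcal D(\rho+\chi[\rho]-d)\le C_{\delta,L}\,e^{2n\chi[\rho]^2}\prod_i\rho_i^3e^{-d_i/\rho_i}.$$

Let $\nu_n$ be the empirical law of the pairs $(q_i,\Lambda_i)$. A law $\nu$ on $\mathbb S\times\mathbb R$ is *stable* if there is a $\chi$ such that

$$r:=\Lambda-\chi>0\ \text{ a.s.},\qquad\tfrac34\mathbb E_\nu r^{-1}=\chi,\qquad\kappa_\nu:=\tfrac34\mathbb E_\nu r^{-2}\le1.$$

Such a $\chi$ is unique, because $t-\frac34\mathbb E_\nu(\Lambda-t)^{-1}$ is strictly increasing for $t\le\chi$. By Cauchy–Schwarz, $\chi\le\sqrt3/2$. Under $\gamma_{\mu_\star}$, put $\chi_\star=\frac34\mathbb Er^{-1}$ and let $\nu_\star$ be the law of $(\xi,r+\chi_\star)$.

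**Lemma C.4 (Limiting Spectrum).** *If $\nu_n\to\nu$, the mean spectral distribution of $\Lambda-M$ tends to a law $\pi_\nu$. For any $\Lambda$, the spectral average of a fixed Lipschitz function deviates from its mean by a fixed amount with probability at most $2e^{-cn^2}$. If $\pi_\nu$ is supported on $[0,\infty)$, then $\nu$ is stable and*

$$\tfrac34\int y^{-2}\,d\pi_\nu(y)=\frac{\kappa_\nu}{1-\kappa_\nu}\in(0,\infty].$$

The next lemma is what lets the argument reach $\lambda_c$ exactly.

**Lemma C.5 (Exponential Moments).** *Let $A=r-\mu\xi_0-\frac3{4r}$. There is a continuous function $\hat\kappa$ on $[\mu_c,\infty)$, with $\hat\kappa(\mu_c)=1$ and $\hat\kappa<1$ elsewhere, such that under $\gamma_\mu$, for all $t>0$,*

$$\mathbb Ee^{4tA}<e^{2(1+\hat\kappa(\mu))t^2},\qquad\mathbb E\exp\Bigl(-4tA-\frac{3t^2}{2r^2}\Bigr)<e^{2t^2}.$$

**Lemma C.6 (Localization).** *Let $\lambda\ge\lambda_c$ and let $\mathcal U$ be a neighborhood of $(\mu_\star,\nu_\star)$. For some $c>0$ and all large $n$, the integral of $p\,\mathcal D$ over*

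$$\Omega\cap\{\mu\ge\mu_c-c,\ (\mu,\nu_n)\notin\mathcal U\}$$

*is at most $e^{-cn}$. The same holds if $\Omega$ is defined using $\lambda_n\to\lambda$.*

The *planted law* $\mathbb P^{\rm pl}_\mu$ draws the pairs $(q_i,r_i)$ independently from $\gamma_\mu$, sets $\Lambda=r+\chi[r]$, and then draws $(H,b)$ from $\mathbb P_{q,\Lambda}$.

**Lemma C.7 (Transfer).** *Let $\lambda>\lambda_c$. Suppose that $\mathbb P^{\rm pl}_{\mu_n}(\mathcal B_n)\to0$ for every sequence $\mu_n\to\mu_\star$. Then w.h.p. no local maximizer with $\lambda|\bar q|\ge\mu_c$ has property $\mathcal B_n$.*

**Lemma C.8 (Energy Bound).** *Let $U_\lambda(\mu)=2\mathbb E|\mu+g|-\mu^2/\lambda$. W.h.p., $f(q)/n\le U_\lambda(\lambda|\bar q|)+o(1)$ uniformly in $q$ and locally uniformly in $\lambda$. For $\lambda\ge\lambda_c$, the function $U_\lambda$ strictly increases on $[0,\mu_\star]$ and strictly decreases afterwards. For $\lambda\ge2$, $U_\lambda(\mu_c)\le\sqrt6-1/(2\lambda)$.*

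**Proof of Theorem 3.2.** By Lemma C.7, it suffices to establish the three limits under $\mathbb P^{\rm pl}_{\mu_n}$ with $\mu_n\to\mu_\star$. Expectations below refer to $\gamma_{\mu_\star}$. Inverse moments of $r$ of order less than four are bounded, so the law of large numbers applies to each average used. In particular $\bar q\to\mu_\star/\lambda$, and the alignment tends to the identity.

**Step 1: The Hessian without $M$.** Let $R=\operatorname{diag}(r)$ and $\Gamma=(R|_V)^{-1}$. Explicitly,

$$(\Gamma v)_i=r_i^{-1}\Bigl(v_i-\overline{v/r}\big/\overline{1/r}\Bigr).\tag{9}$$

For $u\in\mathbb H$,

$$\langle u,J\Gamma J^\top u\rangle\to\mathbb E\frac{|u|^2-\langle\xi,u\rangle^2}r-\frac{(\mathbb E[\xi_0/r])^2}{\mathbb Er^{-1}}\,|\mathrm{Im}\,u|^2.$$

The first term is the Hessian form at $\mu_\star$ of the radial function $y\mapsto\mathbb E|y+g|$, whose radial derivative is $m$. Its eigenvalue on $\mathbb V$ is $m(\mu_\star)/\mu_\star=1/\lambda$. Its eigenvalue on $\mathbb R$ is $m'(\mu_\star)$, which is less than $1/\lambda$ by Lemma 2.1. The subtracted term is positive on $\mathbb V$, so $\lambda J\Gamma J^\top\preceq(1-c)I$ w.h.p.

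Thus $H_0=(R-\lambda J^\top J)|_V$ is positive definite, with inverse

$$G_0=\Gamma+\lambda\Gamma J^\top(I-\lambda J\Gamma J^\top)^{-1}J\Gamma.\tag{10}$$

Since $\overline{r^{-2}}=O(1)$, the difference $G_0-R^{-1}$ has bounded norm, and its rank is at most seven. Conditionally on $(q,r)$, Lemma C.2 therefore applies with $\chi=\chi[r]$, $H_1=H$ and $\kappa_0\to\kappa$.

**Step 2: The signal term.** Since $\bar s=0$, averages of i.i.d. linear images of the $s_i$ tend to zero. This gives $s^*q/n\to0$, so

$$b^0_i=\mu_\star\mathrm{Im}(q_i^*s_i)+o(1)$$

uniformly in $i$. It also gives $\overline{b^0/r}\to0$ and $\overline{qb^0/r}\to0$. By (9) and (10), $\|G_0b^0-R^{-1}b^0\|=o(\sqrt n)$. Apply Lemma 2.1, and then Lemma C.2 with $D=uu^\top$ for $u=b^0$ and $u=b^0\pm s$. We obtain

$$\frac{\|G_1b^0\|^2}n\to\frac{\alpha S^2}{1-\kappa},\qquad\frac{\langle s,G_1b^0\rangle}n\to\beta S^2.$$

**Step 3: The noise term.** Given $(q,r,M)$, the variable $\|G_1b^1\|^2/n$ has mean $\tau^2\langle G_1^2\rangle\to\tau^2\kappa/(1-\kappa)$. The cross terms $\langle G_1b^1,G_1b^0\rangle/n$ and $\langle G_1b^1,s\rangle/n$ have mean zero. All three variances are $O(\|G_1\|^2/n)=o(1)$. Therefore $\mathrm{cov}\to\beta S^2$ and

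$$\mathrm{err}\to\frac{\kappa\tau^2+\alpha S^2}{1-\kappa}+(1-2\beta)S^2,$$

which is (3).

**Step 4: The global maximizer.** Gaussian integration by parts gives

$$\chi_\star=\mathbb E\langle g,\xi\rangle=\mathbb Er-\mu_\star^2/\lambda.$$

By Lemma C.7, all the local maximizers considered above therefore satisfy $f(q)/n=\bar\Lambda\to\mathbb Er+\chi_\star=U_\lambda(\mu_\star)$.

Put $F_n(\lambda)=\max f/n$. By Lemma C.8, for each $\lambda>\lambda_c$, w.h.p.

$$F_n(\lambda)=U_\lambda(\mu_\star)+o(1)\qquad\text{or}\qquad F_n(\lambda)\le U_\lambda(\mu_c)+o(1).$$

For $\lambda\ge3$ the first alternative holds, because $f(\mathbf 1)/n\to\lambda>\sqrt6$. The two values are continuous in $\lambda$ and are separated on compact subsets of $(\lambda_c,\infty)$. For fixed $W$, the function $F_n$ is $1$-Lipschitz. Moving down a fine finite grid of values of $\lambda$ gives

$$F_n(\lambda)\to U_\lambda(\mu_\star)\tag{11}$$

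for all $\lambda>\lambda_c$, and by continuity also at $\lambda_c$. Lemma C.8 now forces $\lambda|\bar q|\to\mu_\star$ at every global maximizer. ∎

### C.1. Proof of Lemma C.1

Apply Fact A.2 to $f/2$ on the quotient $\mathbb S^n/\mathbb S$. Every orbit has volume $2\pi^2n^{3/2}$. In the coordinates $q_ie^{v_i}$, the horizontal space is $V$, the gradient is $\mathrm{Im}(Q^*Yq)$, and the Hessian at a critical point is $-H$.

The matrix $Q^*WQ$ has the law of $W$. The point $q$ is critical with multipliers $\Lambda$ exactly when

$$(Q^*WQ\mathbf 1)_i=\Lambda_i-\lambda q_i^*\bar q\quad\text{for all }i.$$

By (4), the density of this vector is $c\,p(q,\Lambda;\lambda\bar q)$. The conditional law of $(H,b)$ is (8). Since $H\preceq(\Lambda-M)|_V$, Cauchy–Schwarz bounds the conditional mean of $\det_+(H)1_{\mathcal B}$ by $\mathcal D(\Lambda)\mathbb P_{q,\Lambda}(\mathcal B)^{1/2}$.

If $\|W\|\le3$, then $\|\Lambda\|=\|Yq\|\le(\lambda+3)\sqrt n$. Also, $H\succeq0$ forces $\Lambda_i\ge Y_{ii}\ge-3$.

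It remains to decouple $\mu$ from $\bar q$. The function $\mu\mapsto p(q,\Lambda;\mu)e^{2n|\mu-\lambda\bar q|^2}$ is convex on $\mathbb H$. Its value at the center of a ball is at most its average over the ball, so

$$p(q,\Lambda;\lambda\bar q)\le Cn^2\int_{|\mu-\lambda\bar q|\le n^{-1/2}}p(q,\Lambda;\mu)\,d\mu.$$

The resulting integrand is invariant under $(q,\mu)\mapsto(qz,\mu z)$. Polar coordinates reduce the integral to real $\mu\ge0$, with a bounded Jacobian. The powers of $n$ combine to $\sqrt n$. ∎

### C.2. Proof of Lemma C.2

Let $M_t$ be a matrix Brownian motion with $M_1=M$. Put $H_t=H_0+t\chi-M_t|_V$ and $G=G_t=H_t^{-1}$. Stop at time $1$, or as soon as

$$\operatorname{tr}G^3=n^{1.2},\qquad\langle G^2\rangle=1/\delta,\qquad\text{or}\qquad|\langle G\rangle-\chi|=n^{-1/2}.$$

Up to this time, $H_t\succ0$ and $\|G\|\le n^{0.4}$. By (5), the matrix $\Xi=\mathcal S(G)-\chi I$ has norm $O(n^{-1/2})$, and $\mathcal S(G^2)=\langle G^2\rangle I+O(n^{-0.1})$ in operator norm. Itô's formula gives

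$$dG=G\,dM\,G+G\Xi G\,dt,$$

$$d(G^2)=G^2\,dM\,G+G\,dM\,G^2+\bigl(G^2\Xi G+G\Xi G^2+G\mathcal S(G^2)G\bigr)dt.$$

A term $\operatorname{tr}(X\,dM)$ has quadratic variation at most $C\|X\|_F^2\,dt/n$.

*The two traces.* We may assume $D|_V\ne0$. For $j=1,2$, the quadratic variation rate of $\operatorname{tr}(DG^j)$ is at most $Cn^{-0.2}\operatorname{tr}(DG^j)^2$. Its drift, divided by $\operatorname{tr}(DG^j)$, is $O(n^{-0.1})$ for $j=1$ and $\langle G^2\rangle+O(n^{-0.1})$ for $j=2$. Take logarithms and apply Doob's inequality. Uniformly up to the stopping time,

$$\operatorname{tr}(DG_t)=e^{o(1)}\operatorname{tr}(DG_0),\qquad\operatorname{tr}(DG_t^2)=\exp\Bigl(\int_0^t\langle G_u^2\rangle\,du+o(1)\Bigr)\operatorname{tr}(DG_0^2).$$

For $D=I$, Grönwall's inequality gives $\langle G_t^2\rangle=\kappa_0/(1-t\kappa_0)+o(1)$. So w.h.p. the second stopping condition is not reached.

*The other stopping conditions.* The drift of $\operatorname{tr}G^3$ is

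$$3\operatorname{tr}(G^4\Xi)+3\operatorname{tr}(G^3\mathcal S(G^2))\le C\operatorname{tr}G^3.$$

Its stopped mean is therefore $O(n)$, and the first condition is reached with probability $O(n^{-0.2})$.

The process $\langle G\rangle-\chi$ has drift $\langle G^2\rangle(\langle G\rangle-\chi)+O(n^{-0.6})$, because $|\operatorname{tr}(G^2\mathcal T(G))|\le2\|G\|\,\|G\|_F^2$. Its quadratic variation is $O(n^{-1.2})$. Hence it stays of order $n^{-0.6}$ in probability. W.h.p. the flow reaches time $1$, and the trace formulas follow.

*The determinant.* The process $\log\det H_t$ has quadratic variation $O(1)$ and drift

$$\chi\operatorname{tr}G-\tfrac12\operatorname{tr}(G\mathcal S(G))=4n\chi\langle G\rangle-2n\langle G\rangle^2+O(1)\le2n\chi^2+O(1).$$

Chebyshev's inequality finishes the proof. ∎

### C.3. Proof of Lemma C.3

Take $H_0=\operatorname{diag}(\rho)|_V$, $\chi=\chi[\rho]$ and $D=\operatorname{diag}(d)$. By (9), $\operatorname{diag}(\rho)^{-1}-G_0$ is positive semidefinite of rank three. Its norm is at most $\max_i\rho_i^{-1}\le(Ln)^{1/3}$, so Lemma C.2 applies. Moreover,

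$$\det H_0=\Bigl(\overline{\rho^{-1}}\prod_i\rho_i\Bigr)^3\le C\prod_i\rho_i^3,\qquad\operatorname{tr}(DG_0)=(3-o(1))\sum_i\frac{d_i}{\rho_i}.$$

Write $M=M(\omega)$ with $\omega$ standard Gaussian. On a set $\mathcal A$ of probability at least $1/2$, we have $H_1\succ0$, $\|G_1\|_F^2\le Cn$, $\operatorname{tr}(DG_1)\ge\sum_id_i/\rho_i$, and the determinant bound of Lemma C.2.

The function $\log\det_+$ is concave, so it lies below its tangent plane at $H_1(\omega')$ for each $\omega'\in\mathcal A$. Thus for every $\omega$,

$$\log\det\nolimits_+\bigl(H_1(\omega)-D|_V\bigr)\le\sum_i\Bigl(3\log\rho_i-\frac{d_i}{\rho_i}\Bigr)+2n\chi^2+C+C\operatorname{dist}(\omega,\mathcal A).$$

By Gaussian concentration, every exponential moment of $\operatorname{dist}(\omega,\mathcal A)$ is bounded independently of $n$. ∎

### C.4. Proof of Lemma C.4

By the Hoffman–Wielandt inequality, the spectral average of a Lipschitz function is $C/n$-Lipschitz in $\omega$. This gives the concentration claim.

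For $G=(\Lambda-M-z)^{-1}$ with $z$ in the complex upper half-plane, integration by parts gives $\mathbb E[MG]=\mathbb E[\mathcal S(G)G]$. By (5) and concentration, every limit $\mathfrak g(z)$ of $\mathbb E\langle G\rangle$ solves

$$\mathfrak g=\tfrac34\mathbb E_\nu(\Lambda-z-\mathfrak g)^{-1}.\tag{12}$$

This equation has a unique solution in the upper half-plane, of the form $\frac34\int(y-z)^{-1}d\pi_\nu(y)$ for a probability law $\pi_\nu$ (Pastur, 1972). Taking imaginary parts in (12) gives $\frac34\mathbb E_\nu|\Lambda-z-\mathfrak g|^{-2}<1$, and hence $|\mathfrak g|<1$.

Suppose that $\pi_\nu$ is supported on $[0,\infty)$. On $y<0$, the function $t(y)=y+\mathfrak g(y)$ increases continuously from $-\infty$ to $\chi:=\mathfrak g(0-)$. By Fatou's lemma,

$$K(t):=\tfrac34\mathbb E_\nu(\Lambda-t)^{-2}\le1\qquad\text{for every }t<\chi.$$

An interval of length $\delta$ below $\chi$ thus has mass $O(\delta^2)$, so there is no mass below $\chi$. Letting $y\uparrow0$ in (12), monotone convergence shows that $\nu$ is stable. Differentiating (12) gives $\mathfrak g'(y)=K(t(y))/(1-K(t(y)))$. The same limit gives the last formula. ∎

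### C.5. Proof of Lemma C.5

Put $w(y)=\int_{\mathbb S}\varphi(y\xi-\mu)\,d\xi$, so that $r$ has density $r^3w(r)$. For real $t$,

$$\varphi(r\xi-\mu)\,e^{4t(r-\mu\xi_0)}=e^{2t^2}\varphi((r-t)\xi-\mu).$$

Since $y-y^2/2\le\log(1+y)$ for $y\ge0$, the second expectation in the lemma is at most

$$e^{2t^2}\int_0^\infty(r+t)^3w(r+t)\,dr<e^{2t^2}.$$

The first expectation equals $e^{2t^2}\phi(t)$, where $\phi(t)=\int_0^\infty r^3e^{-3t/r}w(r-t)\,dr$ and $\phi(0)=1$. An integration by parts gives

$$\phi'(t)=3t\int_0^\infty re^{-3t/r}w(r-t)\,dr.$$

Now $|y\xi-\mu|^2=(y-\mu\xi_0)^2+\mu^2(1-\xi_0^2)$. Hence $w$ is proportional to the density $p_Z$ of a sum $Z$ of an $N(0,1/4)$ variable and an independent nonzero symmetric variable. As $e^{-3t/r}$ increases and $r^{-2}$ decreases in $r$, Chebyshev's association inequality gives

$$\frac{\phi'(t)}{\phi(t)}\le3t\,\frac{\mathbb E(Z+t)_+}{\mathbb E(Z+t)_+^3}.$$

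Set $\hat\kappa=\max\{\kappa(\mu),\,1/2,\,1/(4\mathbb EZ^2)\}$. Since $\mathbb EZ^2>1/4$, this function is as described in the lemma. Consider

$$\psi(t)=\hat\kappa\,\mathbb E(Z+t)_+^3-\tfrac34\mathbb E(Z+t)_+.$$

We have $\psi(0)\ge0$, because $\kappa(\mu)=\frac34\mathbb EZ_+/\mathbb EZ_+^3$. By symmetry, $\psi'(0)=\frac32\hat\kappa\,\mathbb EZ^2-\frac38\ge0$. For $t>0$, Jensen's inequality gives $\mathbb E(Z+t)_+>1/(2\sqrt{2\pi})$, while $p_Z\le2/\sqrt{2\pi}$. Therefore

$$\psi''(t)=6\hat\kappa\,\mathbb E(Z+t)_+-\tfrac34p_Z(-t)>0.$$

It follows that $\psi(t)>0$, so $\phi'/\phi<4\hat\kappa t$ and $\phi(t)<e^{2\hat\kappa t^2}$. ∎

### C.6. Proof of Lemma C.6

The laws with $\mathbb E_\nu\Lambda^2\le(\lambda+4)^2$ form a weakly compact set, on which first moments are continuous. By compactness, it suffices to consider one pair $(\mu,\nu)\ne(\mu_\star,\nu_\star)$ with $\mu=\lambda\mathbb E_\nu q\ge\mu_c$, and to show that some neighborhood of it contributes an exponentially small amount. This also covers $\lambda_n\to\lambda$, since the integrand does not involve $\lambda$.

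*Case 1: $\nu$ is not stable.* By Lemma C.4, $\pi_\nu$ gives positive mass to $(-\infty,0)$. If $(\Lambda-M)|_V\succeq0$, then $\Lambda-M$ has at most three negative eigenvalues. Near $\nu$ this has probability at most $2e^{-cn^2}$. By the arithmetic–geometric mean inequality, the determinant has $L^4$ norm at most $e^{Cn}$. Thus $\mathcal D\le e^{Cn-cn^2}$ near $\nu$, whereas $\int_\Omega p\le e^{Cn}$.

*Case 2: $\nu$ is stable, with parameter $\chi$.* Let $\nu_n\to\nu$ and put $\rho_i=(\Lambda_i-\chi)_++\delta$. Since $\kappa_\nu\le1$,

$$\lim\kappa[\rho]<1,\qquad\chi-\delta<\lim\chi[\rho]<\chi.$$

Hence $\Lambda\le\rho+\chi[\rho]$ for large $n$. Lemma C.3, followed by $\delta\downarrow0$, gives

$$\limsup\tfrac1n\log\mathcal D(\Lambda)\le3\mathbb E_\nu\log r+2\chi^2.$$

On $\Omega$, the function $\frac1n\log p$ is uniformly Lipschitz in $\mu$. Apply Sanov's upper bound to the finite measure $\varphi(\Lambda q-\mu)\,dq\,d\Lambda$ and use (7). As the neighborhood shrinks, the exponential rate of its contribution is at most

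$$a^2-\mathrm{KL}(\tilde\nu\,\|\,\gamma_\mu),\qquad a=\mathbb E_{\tilde\nu}A,$$

where $\tilde\nu$ is the law of $(q,\Lambda-\chi)$ under $\nu$.

We show that this rate is negative. Use $\mathrm{KL}\ge\mathbb E_{\tilde\nu}F-\log\mathbb E_{\gamma_\mu}e^F$ and Lemma C.5 with $t=|a|/2$.

- If $a>0$, then $\mathrm{KL}>4ta-4t^2=a^2$.
- If $a<0$, then $\mathrm{KL}>4t|a|-2\kappa_\nu t^2-2t^2\ge a^2$.
- If $a=0$, the rate is negative unless $\tilde\nu=\gamma_\mu$. In that case $\mu=\lambda m(\mu)$, which gives the excluded pair. ∎

### C.7. Proof of Lemma C.7

Apply Lemma C.1, with the condition $\lambda|\bar q|\ge\mu_c$ included in the property. By Lemma C.6, at a cost of $o(1)$ we may restrict the integral to neighborhoods of $(\mu_\star,\nu_\star)$ that shrink slowly with $n$. Fix $\kappa_1$ with $\hat\kappa(\mu_\star)<\kappa_1<1$.

**Step 1: Truncation by rank.** Let $\eta(u)=\frac12u^{3/10}$ and $\eta_j=\eta(j/n)$. For $r\in\mathbb R^n$, obtain $\rho(r)$ by replacing the $j$th smallest coordinate $r_{(j)}$ with $\max\{r_{(j)},\eta_j\}$. Then $\overline{\rho^{-3}}\le80$ always. Let $k(r)$ be the largest $j$ with $r_{(j)}<\eta_j$, or zero if there is none.

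The distribution function $F$ of $r$ under $\gamma_{\mu_\star}$ satisfies $F(y)\le2y^4$, so $F^{-1}>\eta$ on $(0,1)$. By dominated convergence, uniformly over the retained $\Lambda$,

$$t-\chi[\rho(\Lambda-t)]\to t-\frac34\int_0^1\frac{du}{\max\{F^{-1}(u)+\chi_\star-t,\ \eta(u)\}}.$$

The limit vanishes at $t=\chi_\star$. Since $\eta^{-2}$ is integrable, its derivative there is $1-\kappa(\mu_\star)>0$. By the intermediate value theorem, every retained $\Lambda$ can be written as

$$\Lambda=r+\chi[\rho(r)],\qquad\chi[\rho(r)]=\chi_\star+o(1).$$

For this $r$ we have $\min_ir_i\ge-4$, and $\kappa[\rho]\le\kappa_1$ by dominated convergence. Also $k=k(r)=o(n)$, because

$$k/n\le F(\eta_k)+o(1)\le\tfrac18(k/n)^{6/5}+o(1).$$

**Step 2: Change of variables.** The map $r\mapsto r+\chi[\rho(r)]$ is Lipschitz, with Jacobian in $[1-\kappa[\rho],1]$ almost everywhere. By the area formula, we obtain an upper bound by integrating over those $r$ that have the properties in Step 1. Lemma C.3 with $d=\rho-r$, together with (7), gives

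$$p\,\mathcal D\le Ce^{na^2}\prod_i\rho_i^3e^{-d_i/\rho_i}\varphi(r_iq_i-\mu),\qquad a=\bar r-\mu\,\mathrm{sc}\,\bar q-\chi[\rho].\tag{13}$$

Fix $k$ and the set $I$ of nodes carrying the $k$ smallest coordinates.

**Step 3: Nodes outside $I$.** These nodes are not truncated, so their factors in (13) are the density of $\gamma_\mu$. Put $a'=\frac1n\sum_{i\notin I}A_i$. The domain of integration lies in both events

$$\mathcal K=\Bigl\{\frac3{4n}\sum_{i\notin I}r_i^{-2}\le\kappa_1\Bigr\},\qquad\mathcal M=\Bigl\{\Bigl|\frac\lambda n\sum_{i\notin I}\mathrm{sc}\,q_i-\mu\Bigr|\le n^{-1/2}+\frac{\lambda k}n\Bigr\}.$$

Lemma C.5 and Chernoff's bound give

$$\mathbb P(|a'|\ge y,\ \mathcal K)\le2\exp\bigl(-2ny^2/(1+\kappa_1)\bigr).$$

As $\kappa_1<1$, there is $\vartheta>1$ with $\mathbb E[e^{\vartheta^2na'^2}1_{\mathcal K}]\le C$.

The function $\lambda m(\mu)-\mu$ has a simple zero at $\mu_\star$. Hoeffding's inequality therefore gives $\mathbb P(\mathcal M)\le Ce^{Ck-cn(\mu-\mu_\star)^2}$. By Hölder's inequality,

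$$\mathbb E\bigl[e^{\vartheta na'^2}1_{\mathcal K\cap\mathcal M}\bigr]\le Ce^{Ck-cn(\mu-\mu_\star)^2}.\tag{14}$$

Integrating (14) in $\mu$ cancels the factor $\sqrt n$ in Lemma C.1.

**Step 4: Nodes in $I$.** Let $k\ge1$. For $i\in I$ we have $-4\le r_i\le\eta_k$ and

$$\rho_i^3e^{-d_i/\rho_i}\le\eta_k^3\exp\bigl(-\max\{-r_i,0\}/\eta_k\bigr).$$

Each such factor in (13) integrates to at most $C\eta_k^4$. Moreover,

$$|a-a'|\le\frac1n\Bigl(Ck+\sum_{j\le k}\eta_j^{-1}\Bigr)\le C(k/n)^{7/10},$$

so $na^2\le\vartheta na'^2+Ck$. By (14), all terms with $k\ge1$ together contribute at most

$$\sum_{1\le k\le o(n)}\binom nk(C\eta_k^4)^k\le\sum_{1\le k\le o(n)}\bigl(C(k/n)^{1/5}\bigr)^k=o(1).$$

**Step 5: No truncation.** If $k=0$, then $\rho=r$, $a=a'$ and $\Lambda=r+\chi[r]$, exactly as in the planted law. By (14) and Hölder's inequality, this term contributes at most $C\sup_\mu\mathbb P^{\rm pl}_\mu(\mathcal B_n)^c$. The supremum is over an interval shrinking to $\mu_\star$, so it tends to zero. Markov's inequality and Fact A.1 conclude the proof. ∎

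### C.8. Proof of Lemma C.8

For $q,q'\in\mathbb S^n$,

$$\mathbb E(q^*Wq-q'^*Wq')^2=n-|q^*q'|^2/n\le\|q-q'\|^2.$$

The right side is the increment variance of the process $2\sum_i\langle g_i,q_i\rangle$. The Sudakov–Fernique inequality gives

$$\mathbb E\max_q\bigl(q^*Wq/n+2\mu\,\mathrm{sc}\,\bar q\bigr)\le2\mathbb E|\mu+g|.$$

This maximum has variance $O(1/n)$ and is $2$-Lipschitz in $\mu$. So w.h.p. it obeys the same bound up to $o(1)$, uniformly for bounded $\mu$. Given $q$, rotate it so that $\bar q\ge0$ and take $\mu=\lambda\bar q$. This proves the first claim.

Next, $U_\lambda'(\mu)=2\mu\,(m(\mu)/\mu-1/\lambda)$, whose sign is given by Lemma 2.1.

Finally, $\kappa(1/\sqrt2)=\frac32(1-e^{-1})<1$, so $\mu_c^2<1/2$. We have $U_\lambda(\mu)\le2\sqrt{1+\mu^2}-\mu^2/\lambda$. For $\lambda\ge2$, this bound increases on $\mu^2\le1/2$, which gives the last claim. ∎

## D. Remaining Proofs in Section 3

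### D.1. Proof of Proposition 3.1

Since $Q^*YQ\mathbf 1=\Lambda$ is real, the dual part of $\frac\lambda nx^*\mathbf Cx$ is

$$q^*Y'q+2\sum_i\Lambda_i\,\mathrm{sc}\,v_i=q^*Y'q.$$

This proves the first claim. Put $Y_\sigma=Y+\sigma I$. By (1), a DQGPM step is

$$q_i\mapsto T(q)_i=\frac{(Y_\sigma q)_i}{|(Y_\sigma q)_i|},\qquad v_i\mapsto\mathrm{Im}\bigl[(Y_\sigma q)_i^{-1}(Y_\sigma Qv+Y'q)_i\bigr].\tag{15}$$

Substituting $(Y_\sigma q)_i=(\Lambda_i+\sigma)q_i$ gives the second claim. Linearizing the equation $\mathrm{Im}(Q^*Yq)=0$ gives $Hv=b$, so the third claim follows from the implicit function theorem. ∎

### D.2. Proof of Theorem 3.3

By (11), the Lipschitz property of $F_n$ and Lemma C.8, the global maximizer satisfies $\lambda|\bar q|\to\mu_c$. Lemmas C.1 and C.6 then give $\nu_n\to\nu_\star$, and here $\kappa_{\nu_\star}=1$.

Under $\mathbb P_{q,\Lambda}$, the operator $H$ differs from $\Lambda-M$ by bounded rank. By Lemma C.4, a fixed deviation of a bounded Lipschitz spectral average has probability $O(e^{-cn^2})$. Since $\int_\Omega p\,\mathcal D\le e^{Cn}$, Lemma C.1 shows that the spectral distribution of the actual Hessian tends to $\pi_{\nu_\star}$. This law is therefore supported on $[0,\infty)$, and Lemma C.4 gives $\int y^{-2}d\pi_{\nu_\star}=\infty$.

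Condition on $W$ and align $q$. Then $v-s$ is a fixed vector plus $H^{-1}b^1$. By Anderson's inequality, $\|v-s\|$ stochastically dominates $\|H^{-1}b^1\|$. For each $L>0$,

$$\frac{\|H^{-1}b^1\|^2}n\ge\frac{\langle b^1,\min(H^{-2},L)\,b^1\rangle}n\to\frac{3\tau^2}4\int\min(y^{-2},L)\,d\pi_{\nu_\star}(y).$$

Let $L\to\infty$. ∎

### D.3. Proof of Corollary 3.5

Work on the event $\|W\|<3$, so that $Y_\sigma\succ0$.

**Step 1: The initial value.** Use the notation of Appendix B.2. By the spectral gap, the standard part of the power iterate, scaled to norm $\|h\|$, is within $o(\sqrt n)$ of $hz$ for some $z\in\mathbb S$. By (6), its projection $q^0$ satisfies

$$|h^*q^0|/n\ge\mathbb E|\mu+g|-o(1),\qquad\mu^2=\lambda^2-1.$$

The Gaussian Poincaré inequality gives $(\mathbb E|\mu+g|)^2\ge\lambda^2-\frac14$. All eigenvalues of $Y$ are at least $-2-o(1)$, so

$$\frac{f(q^0)}n\ge\lambda+\frac1\lambda-\frac{(\lambda+1)^2}{4\lambda^3}-o(1).$$

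For $\lambda\ge2$,

$$\lambda+\frac3{2\lambda}-\frac{(\lambda+1)^2}{4\lambda^3}\ge\frac{11}4-\frac9{32}>\sqrt6.$$

By Lemma C.8, w.h.p. every $q$ with $f(q)\ge f(q^0)$ has $\lambda|\bar q|\ge\mu_c$. Also, $q^0$ has a density given $Y$, because $Y_\sigma$ is invertible.

**Step 2: The rotations.** We follow the saddle-avoidance argument of Lee et al. (2019). The map $T$ is defined and has an invertible differential wherever the linear map

$$v\mapsto\bigl(\mathrm{Im}[(Y_\sigma q)_i^*(Y_\sigma Qv)_i]\bigr)_i$$

is invertible. The determinant of this map is a polynomial in $q$. It is nonzero at a global maximizer, where $\Lambda_i+\sigma\ge(Y_\sigma)_{ii}>0$. Hence it is nonzero almost everywhere on $\mathbb S^n$. Preimages of null sets under $T$ are therefore null, and almost surely all iterates are defined.

Since $T(q)$ maximizes $\langle Y_\sigma q,\cdot\rangle$ over $\mathbb S^n$,

$$f(Tq)-f(q)\ge\lambda_{\min}(Y_\sigma)\,\|Tq-q\|^2.$$

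The steps tend to zero, and every accumulation point is critical with $\Lambda+\sigma\ge0$. By Fact A.2 and (4), almost surely there are finitely many critical orbits, and none has $\Lambda_i=-\sigma$. So the iterates approach a single orbit, on which $\Lambda+\sigma>0$.

At that orbit, the differential of $T$ is $I-(\Lambda+\sigma)^{-1}H$. Its eigenvalues are positive because $Y_\sigma\succ0$. If $H$ had a negative eigenvalue, one of them would exceed $1$. By the center-stable manifold theorem, only a null set of starting points converges to such an orbit.

The limit is thus a nondegenerate local maximizer, and the differential has spectral radius less than $1$ modulo constant vectors. The distance to the orbit decays geometrically. The steps are then summable, so $q^k$ itself converges.

**Step 3: The translations.** By (15), $v^k$ obeys an affine recursion that commutes with adding a constant vector. Its coefficients converge to those in Proposition 3.1(2). Modulo constants, the limiting linear part has spectral radius less than $1$. Hence $v^k\to H^{-1}b$ modulo constants. By Step 1, this lift is covered by Theorem 3.2. ∎
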